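\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=0.9in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\z}{{\boldsymbol z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Density Ratios from Three Resolvents:\\ a Short Proof of the FIRE Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Que and Belkin on the Fredholm Inverse Regularized Estimator (FIRE) of a density ratio $q/p$, with the Gaussian kernel on $\R^d$ or on a compact sub-manifold.

The proof rests on two algebraic identities. A partial fraction expansion reduces the sampling error to one application of Hoeffding's inequality. A telescoping sum controls the approximation error on a manifold. We use no concentration of operators and no spectral geometry, and several exponents improve.

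The original statement needs two qualifications. Its Euclidean bound contains an unspecified exponent $\alpha$. We prove that bound for $2/3\le\alpha<1$ and show that it is false for $\alpha<2/3$. On a manifold, positivity of $p$ must be read as $\inf p>0$, which is automatic for continuous $p$. The convergence rates announced by Que and Belkin remain valid, with a different choice of parameters.
\end{abstract}

\section{Introduction}

To average a function against a density $q$ using data drawn from a density $p$, one weights the data by the ratio $r=q/p$. In many applications, such as learning under covariate shift, both densities are known only through samples and the ratio has to be estimated.

Que and Belkin~\cite{QB} observed that $r$ solves a Fredholm equation whose two sides can be estimated from the samples,
\[
\K r(x):=\int k_t(x,y)r(y)p(y)\,dy=\int k_t(x,y)q(y)\,dy .
\]
Their estimator FIRE solves the empirical equation by Tikhonov regularization, with parameter $\lambda$, in a Reproducing Kernel Hilbert Space (RKHS). Their main result \cite[Theorem~1]{QB} bounds its error when $k_t$ is the Gaussian kernel of variance $t$. In this paper we give a simpler proof of that result.

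The idea is as follows. FIRE applies the function $\sigma^2/(\sigma^3+\lambda)$ to an empirical version of $\K$, and the cube is what makes a direct perturbation argument laborious. But this function is one third of a logarithmic derivative, so
\begin{equation}\label{eq:pf}
\frac{\sigma^2}{\sigma^3+\lambda}=\frac13\sum_{\zeta^3=\lambda}\frac1{\sigma+\zeta}.
\end{equation}
Thus FIRE is the average of three ridge estimators, two of them with complex parameters. The sampling error of each is a resolvent applied to a sum of independent vectors.

To bound the approximation error on a manifold we want to write $r$ as a high power of $\K$ applied to a fixed function, up to small terms. Let $G_t$ be the Gaussian integral operator without the weight $p$, so that $G_tg=\K(g/p)$. Then
\begin{equation}\label{eq:tel}
r=(r-G_tr)+\K(w-G_tw)+\K^2(w/p),\qquad w=r/p,
\end{equation}
because $\K w=G_tr$ and $\K^2(w/p)=\K G_tw$. So the only geometric fact we need is that $G_t$ is close to the identity on Sobolev functions. On $\R^d$ a single Fourier truncation takes the place of Eq.~\eqref{eq:tel}.

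\smallskip
\noindent{\bf Remark: what is proved.} Theorem~1 of \cite{QB} gives no range for its exponent $\alpha$, and it assumes $p>0$ without mentioning continuity. If it is read as covering every $\alpha\in(0,1)$, or every positive measurable $p$ on a manifold, it is false. We prove the Euclidean bound for exactly those $\alpha\in(0,1)$ for which it is true. We prove the manifold bound whenever $\inf p>0$, with no smoothness assumption on $p$.

\smallskip
The paper contains the following results.
\begin{enumerate}
\item A proof of the error bound (Theorem~\ref{thm:main}), given in Section~\ref{sec:proofs} and Appendix~\ref{app:heat}. Beyond textbook analysis it uses only Hoeffding's inequality in Hilbert space. It improves the factor $1/\lambda$ in the sampling error to $1/\lambda^{1/3}$, and the term $\lambda^{1/2}$ on manifolds to $\lambda^{2/3}$.
\item Examples showing that neither qualification above can be removed (Proposition~\ref{prop:sharp}).
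\item Convergence rates that are faster than those stated in \cite{QB} (Corollary~\ref{cor:rates}).
\end{enumerate}

\section{Related work}\label{sec:related}

The only earlier argument for the theorem that we know of is the original one~\cite{QB}. For the approximation error it iterates an auxiliary variational problem three times. On manifolds it then uses Weyl's law and a comparison, quoted without proof, between the square roots of $G_t$ and of the heat operator. For the sampling error it expands two differences of operator products into seven terms each, applies concentration in operator norm and discards the terms of higher order. We need none of these steps. We do keep from \cite{QB} the closed form of the estimator, the division into two errors and the use of a Fourier truncation on $\R^d$ (see also Smale and Zhou~\cite{SZ03}).

The term of Eq.~\eqref{eq:pf} with real $\zeta$ gives the KuLSIF estimator of Kanamori, Suzuki and Sugiyama~\cite{KSS}. This estimator and more general spectral methods are analyzed in \cite{NZP,DFS}. The rates there concern a fixed kernel and a ratio satisfying a source condition in its RKHS. Here the ratio is only a Sobolev function, and the constants must be uniform in the bandwidth.

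Our treatment of a single resolvent is the argument of Smale and Zhou~\cite{SZ07} for ridge regression. Complex shifts are also a known way to regularize self-adjoint equations, see, e.g., Ramm~\cite{Ramm}. We have not seen Eq.~\eqref{eq:pf} or Eq.~\eqref{eq:tel} applied to FIRE.

Finally, approximation by Gaussians on manifolds (our Lemma~\ref{lem:heat}) is well understood. See Ye and Zhou~\cite{YZ} and, for expansions of every order, Lei, Shi and Yuan~\cite{LSY}. To keep the paper self-contained we include a short proof, which borrows the computation behind Huisken's monotonicity formula~\cite{Hui}.

\section{Settings and Algorithms}\label{sec:setting}

\subsection{Some preliminaries}

Let $\Omega$ be $\R^d$, or a compact smooth $d$-dimensional sub-manifold $\M\subset\R^N$ without boundary, and let $dx$ be its volume measure. We write $\|\cdot\|_2$ and $\|\cdot\|_{2,p}$ for the norms of $L_2=L_2(dx)$ and $L_{2,p}=L_2(p\,dx)$, and $W_2^s$ for the Sobolev spaces. Put
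\[
k_t(x,y)=\kappa\, e^{-|x-y|^2/(2t)},\qquad \kappa=(2\pi t)^{-d/2},\qquad G_tg(x)=\int_\Omega k_t(x,y)g(y)\,dy ,
\]
where $|x-y|$ is the Euclidean distance. Let $\HH$ be the RKHS of $k_t$ on $\Omega$, which is separable, and let $k_x=k_t(x,\cdot)$. Then $f(x)=\langle f,k_x\rangle_\HH$ and $\|k_x\|_\HH^2=\kappa$.

The inclusion $S:\HH\to L_{2,p}$ has adjoint $S^*g=\int g(x)k_x\,p(x)\,dx$. The integral operator with weight $p$ thus has two positive self-adjoint realizations,
\[
A=S^*S\ \text{ on }\HH,\qquad \K=SS^*\ \text{ on }L_{2,p},\qquad \K g=G_t(pg).
\]
With $r=q/p$, the right side of the Fredholm equation is $b=\int k_x\,q(x)\,dx=S^*r$.

\subsection{The FIRE algorithm}

The data $\z$ consist of independent points $x_1,\dots,x_n\sim p$ and $x_1',\dots,x_m'\sim q$. The empirical versions of $A$ and $b$ are
\[
A_\z f=\frac1n\sum_{i=1}^nf(x_i)k_{x_i},\qquad b_\z=\frac1m\sum_{j=1}^mk_{x_j'} .
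\]
The estimator, called Type I in \cite{QB}, is
\[
f_{\lambda,\z}=\arg\min_{f\in\HH}\ \frac1n\sum_{i=1}^n\big((A_\z f-b_\z)(x_i)\big)^2+\lambda\|f\|_\HH^2 .
\]
Since $\frac1n\sum_ih(x_i)^2=\langle A_\z h,h\rangle_\HH$, the self-adjoint operator $A_\z$ is positive, and the normal equation is $A_\z^2(A_\z f-b_\z)+\lambda f=0$. This gives the first formula below, and the second defines its population version:
\begin{equation}\label{eq:closed}
f_{\lambda,\z}=(A_\z^3+\lambda)^{-1}A_\z^2b_\z,\qquad f_\lambda=(A^3+\lambda)^{-1}A^2b .
\end{equation}

\section{Theoretical analysis: bounds, sharpness and convergence rates}\label{sec:theory}

\subsection{Assumptions}\label{sec:assumptions}

Throughout, $p$ and $q$ are probability densities on $\Omega$ and $0<p\le\Gamma$. In addition:
\begin{enumerate}
\item If $\Omega=\R^d$, we assume $r\in W_2^s(\R^d)$ for some $s>0$. The hypothesis of \cite{QB} is the case $s=2$.
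\item If $\Omega=\M$, we assume $r\in W_2^2(\M)$, $q\in W_2^1(\M)$ and $\gamma:=\inf p>0$. In \cite{QB} it is assumed that $q\in W_2^2(\M)$.
\end{enumerate}
The letters $c,C$, with or without subscripts, denote positive constants depending only on $\Omega,p,q,s$.

\subsection{Main Theorems}

Eqs.~\eqref{eq:main1} and \eqref{eq:main2} below are the two inequalities of \cite[Theorem~1]{QB}.

\begin{theorem}\label{thm:main}
Let $0<t\le1$ and $\lambda,\tau>0$, and put
\[
\mathcal E=\frac{\sqrt\tau}{\lambda t^{d/2}}\left(\frac1{\sqrt m}+\frac1{\lambda^{1/6}\sqrt n}\right).
\]
Under the assumptions of Section~\ref{sec:assumptions}, the following holds with probability at least $1-2e^{-\tau}$.
\begin{enumerate}[(1)]
\item If $\Omega=\R^d$, $\lambda<1$ and $2/3\le\alpha<1$, then
\begin{equation}\label{eq:main1}
\left\|f_{\lambda,\z}-\frac qp\right\|_{2,p}\le C_1\left(\frac t{-\log\lambda}\right)^{s/2}+C_2\lambda^{\frac{1-\alpha}2}+C_3\,\mathcal E .
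\end{equation}
\item If $\Omega=\M$, then
\begin{equation}\label{eq:main2}
\left\|f_{\lambda,\z}-\frac qp\right\|_{2,p}\le C_1t+C_2\lambda^{1/2}+C_3\,\mathcal E .
\end{equation}
\end{enumerate}
For $\lambda\le1$ one may replace $\mathcal E$ by $\lambda^{2/3}\mathcal E$ in both bounds, and $\lambda^{1/2}$ by $\lambda^{2/3}$ in Eq.~\eqref{eq:main2}.
\end{theorem}

The proof is in Section~\ref{sec:proofs}. The next statement, proved in Appendix~\ref{app:sharp}, accounts for the conditions on $\alpha$ and $\inf p$.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}[(1)]
\item Let $p$ be the standard Gaussian density on $\R^d$. There is a bounded density $q$, with $q,r\in W_2^s$ for all $s$, for which Eq.~\eqref{eq:main1} fails for every $\alpha<2/3$.
\item On the circle there are bounded densities $p,q$, with $p>0$ everywhere and $q,r$ smooth, for which Eq.~\eqref{eq:main2} fails.
\end{enumerate}
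Here failure means that no constants independent of $t,\lambda,m,n$ make the bound valid, even if $t$ is restricted to lie below a threshold depending on $\lambda$.
\end{proposition}

\noindent{\bf Remark 1: the range of $\alpha$.} The first example also refutes the variant of Eq.~\eqref{eq:main1} with approximation error $t^{s/2}+\lambda^{1/2}$, which is stated after Theorem~1 in \cite{QB}. The discrepancy comes from the proof of \cite[Lemma~7]{QB}. There the minimizer of $\|f-\K^{1/2}g\|_{2,p}^2+\lambda\|g\|_{2,p}^2$ is taken to be $(\K+\lambda)^{-1}\K f$, whose norm is at most $\|f\|_{2,p}$. The actual minimizer $(\K+\lambda)^{-1}\K^{1/2}f$ obeys no such bound.

\smallskip
The Euclidean rate in \cite{QB} was derived from that variant, so we derive the rates again.

\begin{corollary}\label{cor:rates}
Let $\ell=\min(m,n)\ge2$.
\begin{enumerate}[(1)]
\item If $\Omega=\R^d$, $t=\ell^{-2/(6s+d)}$ and $\lambda=t^{3s}$, then $\E\|f_{\lambda,\z}-r\|_{2,p}^2\le C\ell^{-2s/(6s+d)}$.
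\item If $\Omega=\M$, $t=\ell^{-2/(6+d)}$ and $\lambda=t^{3/2}$, then $\E\|f_{\lambda,\z}-r\|_{2,p}^2\le C\ell^{-4/(6+d)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:samp} and Eq.~\eqref{eq:bounded} below, the mean squared sampling error is at most $Ct^{-d/2}\lambda^{-2/3}/\ell$. This equals $Ct^s$ in case (1) and $Ct^2$ in case (2). By Lemma~\ref{lem:approx}, the squared approximation error obeys the same bounds.
\end{proof}

\noindent{\bf Remark 2: comparison of rates.} The rate stated in \cite[Corollary~2]{QB} is $n^{-\theta}$ for $m>n^{1-\theta/3}$, where $\theta=s/(3.5s+d)$, with $s=2$ on manifolds. We have
\[
\Big(1-\frac\theta3\Big)\frac{2s}{6s+d}=\theta\cdot\frac{19s/3+2d}{6s+d}>\theta ,
\]
and our manifold exponent exceeds our Euclidean exponent for $s=2$. By Markov's inequality, Corollary~\ref{cor:rates} therefore gives faster rates at every fixed confidence level.

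\section{Proofs of Theorems}\label{sec:proofs}

From now on $\mu=\lambda^{1/3}$.

\subsection{Basic estimates}

A ball of radius $\rho$ meets $\Omega$ in a set of volume at most $C\rho^d$. (For $\M$, use a finite cover by graphs of bounded slope.) Hence, for all $x\in\Omega$ and $t>0$,
\[
\int_\Omega k_t(x,y)\,dy=\kappa\int_0^\infty e^{-u}\operatorname{vol}\{y\in\Omega:|x-y|^2\le2tu\}\,du\le C_0 .
\]
By Cauchy--Schwarz, $|G_tg|^2\le C_0G_t|g|^2$. Integrating this, and then using $\K g=G_t(pg)$ and $p\le\Gamma$, we get
\begin{equation}\label{eq:bounded}
\|G_tg\|_2\le C_0\|g\|_2,\qquad \|S\|^2=\|\K\|\le\Gamma C_0 .
\end{equation}

We use Hoeffding's inequality in the form due to Pinelis \cite[Theorem~3.5]{Pin}. If $\xi_i$ are finitely many independent centered random vectors in a separable Hilbert space, and $\|\xi_i\|\le a_i$ for constants $a_i$, then
\begin{equation}\label{eq:hoeffding}
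\Big\|\sum_i\xi_i\Big\|^2\le2\tau\sum_ia_i^2\qquad\text{with probability at least }1-2e^{-\tau}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Eq.~\eqref{eq:bounded},
\[
\|f_{\lambda,\z}-r\|_{2,p}\le\|f_\lambda-r\|_{2,p}+C\|f_{\lambda,\z}-f_\lambda\|_\HH .
\]
Lemma~\ref{lem:approx} bounds the first term. Since $\kappa$ and $\sqrt\kappa$ are both at most $t^{-d/2}$, Lemma~\ref{lem:samp} bounds the second by $C\lambda^{2/3}\mathcal E$. This proves every claim for $\lambda\le1$, because then $\lambda^{2/3}\le\lambda^{1/2}\le1$, and $\lambda^{1/6}\le\lambda^{(1-\alpha)/2}$ for $\alpha\ge2/3$.

Eq.~\eqref{eq:main2} also allows $\lambda>1$, and there a crude bound suffices. Let $\delta=\|b_\z-b\|_\HH$. We always have $\delta\le2\sqrt\kappa$, and Eq.~\eqref{eq:hoeffding} gives $\delta\le\sqrt{8\kappa\tau/m}$ with the required probability. Multiplying, $\delta^2/\lambda\le6\mathcal E$. Since $\sigma^2/(\sigma^3+\lambda)\le1/\mu$ for $\sigma\ge0$,
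\[
\|f_{\lambda,\z}\|_\HH\le\|b\|_\HH+\delta/\mu\le C+\mu+\delta^2/\lambda\le C\lambda^{1/2}+6\mathcal E ,
\]
and Eq.~\eqref{eq:main2} follows from Eq.~\eqref{eq:bounded} and $\|r\|_{2,p}\le C\lambda^{1/2}$.
\end{proof}

\subsubsection{Bound for Approximation Error}

The manifold case uses the following standard estimate, proved in Appendix~\ref{app:heat}.

\begin{lemma}\label{lem:heat}
For $j\in\{1,2\}$, $g\in W_2^j(\M)$ and $0<t\le1$, we have $\|G_tg-g\|_2\le Ct^{j/2}\|g\|_{W_2^j}$.
\end{lemma}

\begin{lemma}\label{lem:approx}
Let $0<t\le1$.
\begin{enumerate}[(1)]
\item If $\Omega=\R^d$ and $\lambda<1$, then $\|f_\lambda-r\|_{2,p}\le C\big(t/\log\frac1\lambda\big)^{s/2}+C\lambda^{1/6}$.
\item If $\Omega=\M$, then $\|f_\lambda-r\|_{2,p}\le C(t+\lambda^{2/3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $SA=\K S$ and $Sb=\K r$, Eq.~\eqref{eq:closed} gives
\[
r-Sf_\lambda=Rr,\qquad\text{where } R=\lambda(\K^3+\lambda)^{-1}.
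\]
For $u\ge0$ and $0\le a\le3$ we have $u^a\le1+u^3$. By the spectral theorem, and because $SS^*=\K$,
\begin{equation}\label{eq:R}
\|R\K^a\|\le\mu^a\quad(0\le a\le3),\qquad \|RS\|=\|R\K^{1/2}\|\le\sqrt\mu .
\end{equation}

(1) In terms of the unitary Fourier transform, $\HH$ consists of the continuous $h\in L_2$ for which $\|h\|_\HH^2=\int e^{t|\xi|^2/2}|\hat h(\xi)|^2d\xi$ is finite. Let $L=\log(1/\mu)=\frac13\log(1/\lambda)$. Define $h$ by $\hat h=\hat r$ on $\{t|\xi|^2\le L\}$ and $\hat h=0$ elsewhere. Applying Eq.~\eqref{eq:R} to $r=(r-h)+Sh$,
\[
\|Rr\|_{2,p}^2\le2\Gamma\int_{t|\xi|^2>L}|\hat r|^2\,d\xi+2\int_{t|\xi|^2\le L}\mu e^{t|\xi|^2/2}|\hat r|^2\,d\xi .
\]
Put $u=t|\xi|^2$. In the first integral $1\le(u/L)^s$. In the second, $\mu e^{u/2}\le2\mu$ if $u\le1$, and $\mu e^{u/2}\le e^{-L/2}\le(2s/L)^s\le C(u/L)^s$ if $1<u\le L$. Therefore
\[
\|Rr\|_{2,p}^2\le C\int\Big(\mu+(t/L)^s|\xi|^{2s}\Big)|\hat r|^2\,d\xi\le C\big(\mu+(t/L)^s\big)\|r\|_{W_2^s}^2 .
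\]

(2) We first check that $w=r/p$ lies in $W_2^1$. We have $w=\varphi(r,q)$, where $\varphi(u,v)=u^2/v$ and $\varphi(0,0)=0$. The pair $(r,q)$ takes values in the convex cone $\{0\le\gamma u\le v\}$, on which $\nabla\varphi=(2u/v,-u^2/v^2)$ is bounded. So $\varphi$ is Lipschitz on the cone and extends to a Lipschitz function on $\R^2$. A Lipschitz function of a $W_2^1$ map on $\M$ is in $W_2^1$, so $w\in W_2^1$. Also $w/p\in L_{2,p}$, since $p\ge\gamma$.

Now apply $R$ to Eq.~\eqref{eq:tel}. By Eq.~\eqref{eq:R} and Lemma~\ref{lem:heat},
\[
\|Rr\|_{2,p}\le\|r-G_tr\|_{2,p}+\mu\|w-G_tw\|_{2,p}+\mu^2\|w/p\|_{2,p}\le C\big(t+\mu\sqrt t+\mu^2\big)\le C(t+\mu^2).\qedhere
\]
\end{proof}

\noindent{\bf Remark 3.} If $\inf p=0$ on $\M$, one still has $\|f_\lambda-r\|_{2,p}\le C(t+\lambda^{1/6})$. To see this, apply Eq.~\eqref{eq:R} to $r=(r-G_tr)+Sh$, where $h=\int r(y)k_y\,dy$ satisfies $\|h\|_\HH^2=\int r\,G_tr\,dx\le C_0\|r\|_2^2$.

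\subsubsection{Bound for Sampling Error}

The next lemma uses only that $r\in L_{2,p}$.

\begin{lemma}\label{lem:samp}
For all $t,\lambda,\tau>0$, with probability at least $1-2e^{-\tau}$,
\[
\|f_{\lambda,\z}-f_\lambda\|_\HH\le\frac{4\sqrt\tau}{\lambda^{1/3}}\left(\frac{\sqrt\kappa}{\sqrt m}+\frac{\kappa\|r\|_{2,p}}{\lambda^{1/6}\sqrt n}\right).
\]
Moreover, $\E\|f_{\lambda,\z}-f_\lambda\|_\HH^2\le2\kappa\lambda^{-2/3}\big(1/m+\|r\|_{2,p}^2/n\big)$.
\end{lemma}

\begin{proof}
Complexify $\HH$ and $L_{2,p}$, and let $\zeta$ run over the three cube roots of $\lambda$. Since $|\zeta|=\mu$ and $\operatorname{Re}\zeta\ge-\mu/2$, for $\sigma\ge0$ we have
\begin{equation}\label{eq:sector}
|\sigma+\zeta|^2\ge\sigma^2-\sigma\mu+\mu^2\ge\max\big(\sigma\mu,\ \tfrac34\mu^2,\ \tfrac34\sigma^2\big).
\end{equation}
So the non-random functions $g_\zeta=(A+\zeta)^{-1}b=S^*(\K+\zeta)^{-1}r$ satisfy
\[
\|g_\zeta\|_\HH=\|\K^{1/2}(\K+\zeta)^{-1}r\|_{2,p}\le\|r\|_{2,p}/\sqrt\mu .
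\]
By Eqs.~\eqref{eq:pf} and \eqref{eq:closed},
\[
f_{\lambda,\z}-f_\lambda=\frac13\sum_\zeta\big((A_\z+\zeta)^{-1}b_\z-g_\zeta\big)=\frac13\sum_\zeta(A_\z+\zeta)^{-1}\eta_\zeta,\qquad \eta_\zeta=(b_\z-b)-(A_\z-A)g_\zeta .
\]
Regard $\eta=(\eta_\zeta)_\zeta$ as one vector in the Hilbert space $\HH^3$, normed by $\|\eta\|^2=\frac13\sum_\zeta\|\eta_\zeta\|_\HH^2$. Since $A_\z$ is positive, Eq.~\eqref{eq:sector} gives, for every sample,
\begin{equation}\label{eq:eta}
\|f_{\lambda,\z}-f_\lambda\|_\HH^2\le\frac4{3\mu^2}\|\eta\|^2 .
\end{equation}
Now $\eta$ is obtained by centering and adding the $m+n$ independent vectors
\[
\frac1m\big(k_{x_j'}\big)_\zeta\quad(1\le j\le m),\qquad -\frac1n\big(g_\zeta(x_i)k_{x_i}\big)_\zeta\quad(1\le i\le n).
\]
Since $|g_\zeta(x)|\le\sqrt\kappa\,\|g_\zeta\|_\HH$, their norms are at most $\sqrt\kappa/m$ and $\kappa\|r\|_{2,p}/(n\sqrt\mu)$ respectively. Centering at most doubles these bounds. By Eq.~\eqref{eq:hoeffding}, with probability at least $1-2e^{-\tau}$,
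\[
\|\eta\|^2\le8\tau\left(\frac\kappa m+\frac{\kappa^2\|r\|_{2,p}^2}{\mu n}\right).
\]
Together with Eq.~\eqref{eq:eta} this proves the first claim.

For the second claim, which is used only in Corollary~\ref{cor:rates}, Eq.~\eqref{eq:sector} gives $\|g_\zeta\|_{2,p}^2=\|\K(\K+\zeta)^{-1}r\|_{2,p}^2\le\frac43\|r\|_{2,p}^2$. Adding variances, $\E\|\eta\|^2\le\kappa/m+\frac43\kappa\|r\|_{2,p}^2/n$, and we apply Eq.~\eqref{eq:eta} again.
\end{proof}

\appendix

\section{Proof for Lemma~\ref{lem:heat}}\label{app:heat}

\begin{proof}
We show that $k_t$ almost solves the heat equation on $\M$ and then integrate in $t$. By density and Eq.~\eqref{eq:bounded}, we may assume that $g$ is smooth.

Fix $x\in\M$. For $y\in\M$, split $v=y-x$ into its parts $v^\top$ and $v^\perp$ tangent and normal to $\M$ at $y$. Then $|v^\perp|\le C|v|^2$, by Taylor's formula near the diagonal and by compactness away from it. Let $\nabla$ and $\Delta$ be the gradient and Laplacian of $\M$ in the variable $y$. The mean curvature vector $H=\Delta y$ is bounded and normal to $\M$, and
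\[
\nabla\tfrac12|v|^2=v^\top,\qquad \Delta\tfrac12|v|^2=d+\langle v^\perp,H\rangle .
\]
Differentiating $k_t=(2\pi t)^{-d/2}e^{-|v|^2/(2t)}$ therefore gives
\[
\nabla k_t=-\frac{v^\top}tk_t,\qquad
\Delta k_t=\Big(\frac{|v^\top|^2}{t^2}-\frac{d+\langle v^\perp,H\rangle}t\Big)k_t,\qquad
2\partial_tk_t=\Big(\frac{|v|^2}{t^2}-\frac dt\Big)k_t .
\]
Put $u=|v|^2/t$, so that $k_t=2^{d/2}e^{-u/4}k_{2t}$. Then
\[
|\nabla k_t|\le Ct^{-1/2}k_{2t},\qquad
|2\partial_tk_t-\Delta k_t|=\Big|\frac{|v^\perp|^2}{t^2}+\frac{\langle v^\perp,H\rangle}t\Big|\,k_t\le C(u^2+u)k_t\le Ck_{2t}.
\]
So $2\partial_tG_tg(x)$ differs from $\int g\,\Delta k_t\,dy$ by at most $CG_{2t}|g|(x)$. After one integration by parts, this integral is at most $Ct^{-1/2}G_{2t}|\nabla g|(x)$ in absolute value. After two, it equals $G_t\Delta g(x)$. By Eq.~\eqref{eq:bounded},
\[
\|\partial_tG_tg\|_2\le Ct^{j/2-1}\|g\|_{W_2^j}\qquad(j=1,2,\quad 0<t\le1).
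\]
Integrating, $\|G_tg-G_\varepsilon g\|_2\le Ct^{j/2}\|g\|_{W_2^j}$ for $0<\varepsilon<t$.

It remains to see that $G_\varepsilon g\to g$ as $\varepsilon\to0$. Near $x$, write $\M$ as a graph $y=x+z+\psi(z)$ over $T_x\M$, with $\psi(z)\perp T_x\M$ and $\psi(z)=O(|z|^2)$. After the substitution $z=\sqrt\varepsilon\,z'$, dominated convergence shows that this part of $G_\varepsilon g(x)$ tends to $g(x)$. The rest of $\M$ contributes $O(\varepsilon^{-d/2}e^{-c/\varepsilon})$. Since $|G_\varepsilon g|\le C_0\sup|g|$, the convergence also holds in $L_2$.
\end{proof}

\section{Proof for Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Assume only that $0<p\le\Gamma$ and $r\in L_{2,p}$. We first find the limit of the approximation error $\|Rr\|_{2,p}$ as $t\to0$ with $\lambda$ fixed.

The operators $G_t$ tend strongly to the identity on $L_2$. This is standard on $\R^d$, and on $\M$ it follows from Lemma~\ref{lem:heat} and Eq.~\eqref{eq:bounded}. Hence $\K g=G_t(pg)\to pg$ in $L_{2,p}$ for every $g\in L_{2,p}$. Since $\|\K\|$ stays bounded, also $\K^3g\to p^3g$. Taking $g=\lambda r/(p^3+\lambda)$, we get $Rr-g=(\K^3+\lambda)^{-1}(p^3g-\K^3g)\to0$. Thus
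\begin{equation}\label{eq:limit}
\lim_{t\to0}\|f_\lambda-r\|_{2,p}^2=\int\Big(\frac\lambda{p^3+\lambda}\Big)^2r^2p\,dx\ \ge\ \frac14T(\mu),\qquad T(\mu):=\int_{p\le\mu}r^2p\,dx .
\end{equation}

Suppose that Eq.~\eqref{eq:main1} or Eq.~\eqref{eq:main2} holds, and take $\tau=2$. Since $4e^{-2}<1$, the event on which it holds meets the event of Lemma~\ref{lem:samp}. Letting $m,n\to\infty$, we find that $\|f_\lambda-r\|_{2,p}$ is bounded by the first two terms of the inequality. Letting $t\to0$ and using Eq.~\eqref{eq:limit}, we obtain, as $\mu\to0$,
\begin{equation}\label{eq:necessary}
T(\mu)=O(\mu^{3(1-\alpha)})\ \text{ from Eq.~\eqref{eq:main1}},\qquad T(\mu)=O(\mu^3)\ \text{ from Eq.~\eqref{eq:main2}}.
\end{equation}

(1) Let $r=c_1(1+|x|^2)^{-d}$, with $c_1$ chosen so that $q=rp$ is a density. Then $q$ is bounded and $q,r\in W_2^s$ for all $s$. For small $\mu$, let $\rho\ge1$ be the radius at which $p=\mu$, so that $\rho^2\le2\log(1/\mu)$. The shell $\rho\le|x|\le\rho+1/\rho$ has volume at least $c\rho^{d-2}$. On it, $e^{-3/2}\mu\le p\le\mu$ and $r\ge c\rho^{-2d}$. Therefore
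\[
T(\mu)\ge c\mu\rho^{-3d-2}\ge c\mu\big(\log\tfrac1\mu\big)^{-(3d+2)/2}.
\]
This contradicts Eq.~\eqref{eq:necessary} whenever $3(1-\alpha)>1$, that is, whenever $\alpha<2/3$.

(2) Parametrize the unit circle by $x\in(-\pi,\pi]$. Let $p=c_1(1-\cos x)^2$ for $x\ne0$ and $p(0)=c_1$, and let $q=c_2(1-\cos x)^3$, where $c_1,c_2$ are the normalizing constants. Then $p>0$ everywhere, and both $q$ and $r=(c_2/c_1)(1-\cos x)$ are smooth. Near $0$ we have $p\asymp x^4$ and $r^2p\asymp x^8$ for $x\neq0$. So $T(\mu)\ge c\mu^{9/4}$ for small $\mu$, which contradicts Eq.~\eqref{eq:necessary}.
\end{proof}

\end{document}
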